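# From Tuning Parameter to Lipschitz Constant: Exact Asymptotics for the Hold-out Slope in Isotonic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz regression function can be estimated by adding a linear term $Lx$ to the responses, fitting an isotonic regression, and subtracting the linear term again, with $L$ chosen on a validation sample. This article studies the selected slope as an estimator in its own right. Under uniform design and Gaussian errors, it converges to the one-sided Lipschitz constant of every bounded regression function. Its accuracy has a phase transition, governed by the order $\gamma$ to which the derivative is flat at the point of steepest descent. For $\gamma\le3$ the slope falls short by an asymptotically deterministic amount, which we compute. At a generic interior steepest point this amount has order $n^{-4/15}$. For $\gamma>3$, and for functions with a steepest linear piece, the slope attains the optimal rate and has a nondegenerate limit law. A variant of the rule gives a finite-sample lower confidence bound that is rate optimal for every $\gamma$, without logarithmic loss.

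## 1 Introduction

Consider two independent samples $D_1$ and $D_2$, each consisting of $n$ IID observations from
$$Y=f_0(X)+\xi,\qquad X\in[0,1].$$
Let $\mathcal F(L)$ be the class of functions $f$ for which $f(x)+Lx$ agrees almost everywhere with a non-decreasing function. This class contains all $L$-Lipschitz functions. Takatsu, Zhang and Kuchibhotla (2023) fit least squares over $\mathcal F(L)$ on $D_1$, select a slope $\widehat L$ on $D_2$, and prove oracle inequalities for the prediction error.

They also report, without an explanation, that $\widehat L$ clusters around the Lipschitz constant in a simulation with a piecewise linear signal. Oracle inequalities of this kind cannot account for that, because all sufficiently large fixed slopes give the same prediction rate. We ask how good the selected slope is as an estimator: what is its target, how quickly and from which side does it get there, and can another procedure do better?

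The target is the one-sided Lipschitz constant
$$L_0:=\inf\{L: f_0\in\mathcal F(L)\}\in(-\infty,\infty],$$
which equals $\operatorname{ess\,sup}(-f_0')$ when $f_0$ is absolutely continuous. Informally, the first-order condition for the validation error reads
$$-\widehat L\approx\frac{\sum_B|B|^3\,\widehat b_B}{\sum_B|B|^3},$$
where $B$ runs over the constant pieces of the isotonic fit and $\widehat b_B$ is the least squares slope of the validation data in $B$. Long pieces form where the descent is nearly steepest, and they pull $\widehat L$ toward $L_0$. The many short pieces elsewhere pull it below $L_0$. Our results settle this competition.

- **Consistency.** $\widehat L\to L_0$ in probability for every bounded measurable $f_0$, even when $L_0=\infty$.
- **Exact undershoot.** If $\int(f_0'+L_0)^{-1/3}<\infty$ and a doubling condition holds, then $L_0-\widehat L$ is asymptotic to an explicit positive sequence. The selected class then fails to contain $f_0$ with probability tending to one.
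- **Limit laws.** If the steepest descent is flat enough, $\widehat L$ attains the optimal rate, which can be as fast as $n^{-1/2}$. We identify its limit distribution.
- **Optimal inference.** Using one interval in place of all the pieces gives a lower confidence bound that is rate optimal on both sides of the transition.

| Behavior of $f_0'+L_0$ | Order of $\widehat L-L_0$ | Rescaled limit | Optimal rate |
|---|---|---|---|
| zero of order $\gamma<3$ | $n^{-2\gamma/(3\gamma+9)}$ | negative constant | $n^{-\gamma/(2\gamma+3)}$ |
| zero of order $3$ | $n^{-1/3}\sqrt{\log n}$ | negative constant | $n^{-1/3}$ |
| zero of order $\gamma>3$ | $n^{-\gamma/(2\gamma+3)}$ | atomless law | $n^{-\gamma/(2\gamma+3)}$ |
| zero on an interval | $n^{-1/2}$ | atomless law | $n^{-1/2}$ |

*Table 1: Regimes of the selected slope. Optimality is in the sense of Proposition 4.6.*

### Notation

We write $\mathbb P_j$ for the empirical measure of $D_j$, and $\bar X_{j,I},\bar Y_{j,I}$ for its sample means over an interval $I$. A *family* is a finite, possibly empty, collection of disjoint subintervals of $[0,1]$. Functions of intervals extend to families by summation. The greatest convex minorant is abbreviated GCM. A *face* of a function is a maximal open interval on which its GCM is affine. The letter $W$ denotes a two-sided standard Brownian motion. Constants $c,C>0$ may depend on $f_0$ and other fixed quantities, but not on $n$. "With high probability" means with probability tending to one.

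## 2 Literature Review

The closest work is Takatsu et al. (2023), whose theory concerns the fitted function. Sharp results for Lipschitz least squares, such as Wang (2026), take the Lipschitz bound as given. For linear smoothers, Härdle, Hall and Marron (1988) derived the limit distribution of data-driven bandwidths. We know of no earlier rate or limit law for the slope considered here.

Our local analysis builds on the limit theory of monotone estimators (Prakasa Rao, 1969; Wright, 1981; Groeneboom, 1989). Durot (2007) gives the asymptotic integrated error for strictly monotone signals. That does not locate $\widehat L$. Near $L_0$ the tilted signal has a vanishing or negative derivative, and the relevant differences in risk can be much smaller than the risk itself.

The merging of isotonic blocks as $L$ decreases is the sticky particle dynamics of Brenier and Grenier (1998). A similar merging drives the path algorithm of Tibshirani, Hoefling and Tibshirani (2011). Our treatment of validation noise through nested projections is in the spirit of Kneip (1994). Our optimization over families of intervals resembles the excess mass of Müller and Sawitzki (1991).

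Local slopes have been used to test monotonicity (Hall and Heckman, 2000; Dümbgen and Spokoiny, 2001) and to estimate Lipschitz constants (Huang, Roberts and Calliess, 2023). Calibrating such statistics over all locations costs a logarithmic factor. Our confidence bound avoids it by selecting the location on one sample and testing on the other, as in Cox (1975). The bound is necessarily one-sided, because an undetectable dip can make $L_0$ arbitrarily large; compare Donoho (1988).

## 3 Estimation Procedures

### 3.1 The two-stage procedure

Let $\mathcal L=[-L_+,L_+]$. The procedure called `MEAN` by Takatsu et al. (2023) has two steps.

1. For $L\in\mathcal L$, compute the isotonic regression $\widehat g_L$ of $Y+LX$ on $X$ from $D_1$. Extend it to a left-continuous step function that is constant beyond the extreme covariates, and set $\widehat f_L(x)=\widehat g_L(x)-Lx$.
2. Choose $\widehat L$ to minimize $V(L):=\frac12\mathbb P_2\{Y-\widehat f_L(X)\}^2$ over $\mathcal L$.

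The function $V$ need not be convex, so a numerical optimizer may return a local minimizer. Except in Theorem 4.5, our results hold for any measurable choice of local minimizer.

### 3.2 Structure of the solution path

The level sets of $\widehat g_L$ are called *blocks*. They form a partition $\Pi_L$ of $[0,1]$. Define the within-interval covariances
$$c_j(L,I):=\mathbb P_j\big[(Y+LX)(X-\bar X_{j,I})1_I(X)\big],\qquad t_j(I):=\mathbb P_j\big[(X-\bar X_{j,I})^21_I(X)\big].$$
Both are zero if $I$ contains no covariate from $D_j$.

**Proposition 3.1.** *Suppose the covariates are distinct.*

*(i) If $L<L'$, every block of $\Pi_L$ is a union of blocks of $\Pi_{L'}$.*

*(ii) The partition $\Pi_L$ minimizes $c_1(L,\Pi)$ over all families $\Pi$. In particular, $c_1(L,B)\le0$ for every block $B$.*

*(iii) The function $V$ is continuous and piecewise quadratic. With $Z=Y+LX$, at all but finitely many $L$,*
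$$V'(L)=c_2(L,\Pi_L)+\sum_{B\in\Pi_L}\mathbb P_2(B)(\bar Z_{2,B}-\bar Z_{1,B})(\bar X_{2,B}-\bar X_{1,B}).$$

The proof is in Appendix A. The last sum is negligible by Lemma B.1. Thus the procedure finds the most strongly decreasing family of intervals on one sample, and adjusts $L$ until the other sample shows no pooled trend on that family.

**Remark 3.1 (Computation).** By (i), there are at most $n-1$ mergers of adjacent blocks as $L$ decreases. Keeping their times in a heap and updating blockwise sums gives all of $V$, and its global minimizer, in $O(n\log n)$ operations.

### 3.3 A single-interval confidence bound

Let $I_L$ minimize $c_1(L,I)$ over closed intervals whose endpoints are covariates of $D_1$, with ties broken using $D_1$ only. Suppose the errors have known standard deviation $\sigma$. For $\alpha\in(0,1/2]$, let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$ and define
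$$\underline L:=\inf\Big\{L\in\mathcal L:\ c_2(L,I_L)\ge-z_\alpha\sigma\sqrt{t_2(I_L)/n}\Big\},$$
with $\inf\emptyset=L_+$. No bandwidth or smoothness index is needed.

## 4 Rates of Convergence and Limit Distributions

The following assumption is in force throughout. Its design and error distributions are those used in the experiments of Takatsu et al. (2023). The results of this section are proved in Appendix C.

**Assumption 4.1.** The function $f_0$ is bounded and measurable, $X$ is uniform on $[0,1]$, and $\xi\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. Moreover, $L_+\to\infty$ and $L_+=O(\log n)$.

### 4.1 Consistency

**Theorem 4.1.** *The selected slope $\widehat L$ converges in probability to $L_0\in(-\infty,\infty]$.*

For a Lipschitz $f_0$, the limit is the usual Lipschitz constant exactly when the steepest descent is at least as steep as the steepest ascent.

### 4.2 Exact undershoot

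When $L_0<\infty$, let $g_0$ be the right-continuous non-decreasing version of $f_0(x)+L_0x$. Write $\mu=dg_0$ for its Stieltjes measure and $\lambda=g_0'$ for its almost everywhere derivative. For $\delta\ge0$, define
$$G_\delta(x):=\int_0^x\{g_0(v)-\delta v\}\,dv,\qquad A(\delta):=\int_0^1\{G_\delta-\mathrm{GCM}(G_\delta)\}\,dx,\qquad J:=\int_0^1\lambda^{-1/3}\,dx.$$
The area $A(\delta)$ measures the failure of monotonicity at slope $L_0-\delta$. It is convex and strictly increasing, with $A(0)=0$.

Let $\ell$ be the length of the face of $W(v)+v^2/2$ that contains the origin, and set $\kappa:=\mathbb E\ell^2/12$. Comparing the path with its chord at the midpoint of this face gives $\ell^2/8\le2\sup_{|v|\le\ell}|W(v)|$, so $\kappa$ is finite.

**Theorem 4.2.** *Suppose $L_0<\infty$, $J<\infty$ and $\limsup_{\delta\downarrow0}A(2\delta)/A(\delta)<\infty$. Define $\delta_n$ by*
$$A(\delta_n)=\kappa J\,(\sigma^2/n)^{2/3}.$$
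*Then $(L_0-\widehat L)/\delta_n\to1$ in probability.*

The theorem does not require $f_0$ to be continuous. The next condition makes its rate explicit.

**Assumption 4.2 (Steepest point of order $\gamma$).** We have $L_0<\infty$, and there are $x_0\in(0,1)$ and $\beta,\gamma>0$ such that $\mu(dx)\ge c|x-x_0|^\gamma dx$ on $[0,1]$. Near $x_0$, the measure $\mu$ has a density with $\lambda(x)\sim\beta|x-x_0|^\gamma$ as $x\to x_0$.

**Corollary 4.3.** *Under Assumption 4.2 with $\gamma<3$,*
$$n^{\frac{2\gamma}{3\gamma+9}}(L_0-\widehat L)\ \xrightarrow{P}\ \Big\{\frac{3(\gamma+3)}{2\gamma}\kappa J\sigma^{4/3}\Big\}^{\frac{\gamma}{\gamma+3}}\Big(\frac{\beta}{\gamma+1}\Big)^{\frac3{\gamma+3}}.$$
*In particular, if $f_0\in C^3[0,1]$ and $f_0'$ has a unique minimizer $x_0\in(0,1)$ with $f_0'''(x_0)>0$, then*
$$n^{4/15}(L_0-\widehat L)\ \xrightarrow{P}\ \Big(\frac{15}{4}\kappa J\sigma^{4/3}\Big)^{2/5}\Big(\frac{f_0'''(x_0)}6\Big)^{3/5}.$$

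At $\gamma=3$ the integral $J$ diverges logarithmically, and the undershoot still dominates.

**Theorem 4.4.** *Under Assumption 4.2 with $\gamma=3$,*
$$\frac{n^{1/3}}{\sqrt{\log n}}(L_0-\widehat L)\ \xrightarrow{P}\ (\kappa/6)^{1/2}(\beta\sigma^2)^{1/3}.$$

**Remark 4.1 (The value of $\kappa$).** Let $e_a$ be the slope at zero of the GCM of $W(v)+av^2/2$. Then $\mathbb Ee_a^2=(4a)^{2/3}\mathbb E\mathbb Z^2$, where $\mathbb Z$ has Chernoff's distribution. The derivative of $e_a$ in $a$ is the midpoint $m$ of the face containing zero. By stationarity, zero is uniformly placed in this face given its length and $e_a-am$. Differentiating at $a=1$ therefore gives $\kappa=4^{2/3}\mathbb E\mathbb Z^2/3\approx0.221$, using the variance computed by Groeneboom and Wellner (2001). This is the energy dissipation identity for the Burgers equation with white noise initial data, a model studied by Frachebourg and Martin (2000). No proof below uses this evaluation.

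### 4.3 Limit laws at flat steepest points

**Assumption 4.3 (Steepest linear piece).** We have $L_0<\infty$, and $g_0$ is constant on some open interval. The maximal such intervals are denoted by $U_1,U_2,\dots$.

We define a spatial scale $h_n$, a rate $r_n$, and random collections of intervals $\mathcal P_u$, $u\in\mathbb R$, as follows.

- Under Assumption 4.2, let $h_n=\{\sigma^2/(n\beta^2)\}^{1/(2\gamma+3)}$ and $r_n=\beta h_n^\gamma$. Let $\mathcal P_u$ consist of the faces of
$$v\mapsto W(v)+\frac{|v|^{\gamma+2}}{(\gamma+1)(\gamma+2)}+\frac{uv^2}2,$$
and put $S(u)=\sum_{(a,b)\in\mathcal P_u}\frac12\int_a^b(v-a)(b-v)|v|^\gamma dv$.
- Under Assumption 4.3, let $h_n=1$ and $r_n=\sigma/\sqrt n$. Let $\mathcal P_u$ consist of the faces of $W(v)+uv^2/2$, computed separately on each $\overline U_k$, and put $S(u)=0$.

In both cases let $T(u)=\sum_{B\in\mathcal P_u}|B|^3/12$. With $\widetilde W$ a Brownian motion independent of $W$, define
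$$\mathbb V(u):=\int_0^u\big\{S(v)+vT(v)+\widetilde W(T(v))\big\}\,dv.$$

**Theorem 4.5.** *Suppose Assumption 4.2 holds with $\gamma>3$, or Assumption 4.3 holds. Then $\mathbb V$ is almost surely finite and has a unique minimizer, whose law has no atoms. If $\widehat L$ is a global minimizer of $V$, then*
$$r_n^{-1}(\widehat L-L_0)\ \xrightarrow{d}\ \operatorname*{arg\,min}_{u\in\mathbb R}\mathbb V(u).$$

The signal for which Takatsu et al. (2023) observed concentration has slope $-3$ on $(0,1/3)$ and $(2/3,1)$, and slope $3$ in between. It satisfies Assumption 4.3, so their experiment lies in the $n^{-1/2}$ regime, the most favorable one in Table 1.

### 4.4 Optimality

Under Assumption 4.2, $r_n\asymp n^{-\gamma/(2\gamma+3)}$ is the classical rate for estimating a derivative at a known point under smoothness $\gamma+1$ (Stone, 1980). It is also a lower bound at the given $f_0$.

**Proposition 4.6.** *Suppose Assumption 4.2 or 4.3 holds. For every $\epsilon>0$ there are $c>0$ and bounded functions $f_n\in\mathcal F(L_0-cr_n)$ such that the laws of the data under $f_n$ and $f_0$ are eventually within total variation distance $\epsilon$.*

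Consequently, no estimator of the one-sided Lipschitz constant has error $o_P(r_n)$ under both $f_0$ and $f_n$. Likewise, any lower confidence bound with level $1-\alpha$ for all bounded signals is at most $L_0-cr_n$ with $f_0$-probability at least $1-\alpha-\epsilon$. The hold-out slope attains $r_n$ exactly in the last two rows of Table 1. The single-interval bound attains it in all four.

**Theorem 4.7.** *For every $n$ and every $f_0$ with $L_0\ge-L_+$, we have $\mathbb P(\underline L\le L_0)\ge1-\alpha$. Under Assumption 4.2 with any $\gamma>0$, or under Assumption 4.3, $(L_0-\underline L)_+=O_P(r_n)$.*

## 5 Conclusions

The hold-out slope is chosen for prediction, yet it consistently estimates the one-sided Lipschitz constant. At a steepest point of order $\gamma$, it does so at the optimal rate if and only if $\gamma>3$. For smaller $\gamma$ the rule accepts a slightly misspecified class in exchange for lower variance. Confidence bands that assume $f_0\in\mathcal F(L)$ therefore need further justification before they are used with $L=\widehat L$.

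We have treated only uniform design and Gaussian errors. Extensions to heteroscedastic or heavy-tailed errors remain open, as do the second-order fluctuations of $\widehat L$ when $\gamma\le3$. The convex-minus-quadratic decomposition raises the same questions and would need a substitute for Proposition 3.1.

## Appendix A: Proof of Proposition 3.1

Order $D_1$ by its covariates. Put $Z_i=Y_{(i)}+LX_{(i)}$ and $R_L(i)=Z_1+\dots+Z_i$. The fitted values are the slopes of the GCM of $R_L$. Hence a block ends at $i<n$ if and only if
$$\max_{l\le i}\operatorname{mean}(Z_l,\dots,Z_i)<\min_{m>i}\operatorname{mean}(Z_{i+1},\dots,Z_m).\tag{1}$$
Increasing $L$ adds more to every mean on the right than to any mean on the left. This proves (i).

Suppose $I$ contains exactly the observations $l+1,\dots,m$, and let $p_I$ be the chord of $R_L$ between $l$ and $m$. Summation by parts gives
$$nc_1(L,I)=-\sum_{l<i<m}\{R_L(i)-p_I(i)\}(X_{(i+1)}-X_{(i)}).\tag{2}$$
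Every chord lies above the GCM. Thus every family satisfies
$$nc_1(L,\Pi)\ge-\sum_{i<n}\{R_L-\mathrm{GCM}(R_L)\}(i)\,(X_{(i+1)}-X_{(i)}),$$
with equality for $\Pi_L$. Comparing $\Pi_L$ with $\Pi_L\setminus\{B\}$ gives $c_1(L,B)\le0$. This proves (ii).

The fit is continuous in $L$ because it is a projection onto a convex cone. On a block $B$ we have $\widehat f_L(x)=\bar Y_{1,B}-L(x-\bar X_{1,B})$. Between the finitely many changes of $\Pi_L$,
$$V'(L)=\sum_B\mathbb P_2\big[(Z-\bar Z_{1,B})(X-\bar X_{1,B})1_B\big].$$
Centering both factors at their $D_2$ means proves (iii). ∎

## Appendix B: Supporting Lemmas

After dividing responses and slopes by $\sigma$, we may assume $\sigma=1$. Put $\rho_n=(\log n)^4/n$. Under Assumption 4.2 or 4.3, put $\nu_n=r_nh_n^3=(h_n^3/n)^{1/2}$, so that $nr_n\nu_n=1$ and $\rho_n=o(\nu_n)$. Statements about $V'$ exclude its finitely many exceptional points.

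### B.1 Population quantities and the design

For an interval $I$ with endpoints $a,b$ and midpoint $m_I$, let
$$c(L,I)=\int_I\{f_0(x)+Lx\}(x-m_I)\,dx,\qquad k_I(x)=\tfrac12(x-a)(b-x)1_I(x).$$
When $L_0<\infty$, put $s(I)=\int k_I\,d\mu$ and $t(I)=\int k_I\,dx=|I|^3/12$. Define $s_j(I)$ and $N_j(I)$ by replacing $Y+LX$ in $c_j(L,I)$ with $g_0(X)$ and $\xi$, respectively. Then $s_j\ge0$ and
$$c=s+(L-L_0)t,\qquad c_j=s_j+(L-L_0)t_j+N_j.$$
Since $k_I$ increases with $I$, both $s(\Pi_L)$ and $t(\Pi_L)$ are non-increasing in $L$.

Integration by parts shows that $-c(L,I)$ is the signed area between a primitive of $f_0(x)+Lx$ and its chord over $I$. Chords lie above the GCM, and coincide with it over each component of the set where the primitive exceeds its GCM. Therefore
$$A(\delta)=\sup_\Pi\{\delta t(\Pi)-s(\Pi)\}.\tag{3}$$
This shows that $A$ is convex and $A(\delta)\le\delta/12$. Minimality of $L_0$ gives $A(\delta)>0$ for $\delta>0$. Hence the doubling condition of Theorem 4.2 implies
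$$A(3\delta)\le CA(\delta)\quad\text{for all }\delta>0.\tag{4}$$

Under Assumption 4.3, $A(\delta)\asymp\delta$. Under Assumption 4.2,
$$s(I)\ge c\,t(I)\sup_{x\in I}|x-x_0|^\gamma,\tag{5}$$
so only intervals within $C\delta^{1/\gamma}$ of $x_0$ matter in (3). For the exact density $\beta|x-x_0|^\gamma$ and small $\delta$, the only face of $G_\delta$ is $(x_0-w,x_0+w)$, where $\beta w^\gamma=(\gamma+1)\delta$. Its area is $2\delta w^3\{1/3-1/(\gamma+3)\}$. Comparison with the coefficients $(1\pm\epsilon)\beta$ gives
$$A(\delta)\sim\frac{2\gamma}{3(\gamma+3)}\Big(\frac{\gamma+1}\beta\Big)^{3/\gamma}\delta^{1+3/\gamma}\qquad(\delta\downarrow0).\tag{6}$$
Under either assumption, (4) holds and $A(r_n)\asymp\nu_n$.

**Lemma B.1.** *With high probability, the following hold for $j=1,2$, all $L\in\mathcal L$ and all families $\Pi$.*

*(a) $|V'(L)-c_2(L,\Pi_L)|\le\rho_n$.*

*(b) $|c_j(L,\Pi)-c(L,\Pi)|\le n^{-1/3}$.*

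*(c) If $L_0<\infty$, then $|s_j(\Pi)-s(\Pi)|\le C\{s(\Pi)+\rho_n\}/\log n$, and the same holds with $t$ in place of $s$.*

*Proof.* Apply Bernstein's inequality to intervals on a grid of mesh $1/n$. With high probability, $\max|Y|\le C\sqrt{\log n}$ and every interval satisfies
$$\big|\mathbb P_j(I)-|I|\big|+\Big|\mathbb P_j(Y1_I)-\int_If_0\Big|\le C\sqrt{\frac{|I|\log n}n}+\frac{C\log^2n}n.\tag{7}$$
In particular, the design event
$$\mathcal E_n:\qquad\big|\mathbb P_j(I)-|I|\big|\le\frac{C|I|}{\log n}+\frac{C\log^2n}n\quad\text{for all }I,j$$
has high probability.

If $|I|\ge\log^3n/n$, then (7) and integration by parts give
$$|\bar X_{2,I}-\bar X_{1,I}|\le C\sqrt{|I|\log n/n},\qquad|\bar Y_{2,I}-\bar Y_{1,I}|\le C\sqrt{\log n/(n|I|)}.$$
For shorter intervals use the bounds $|I|$ and $C\sqrt{\log n}$. In either case the product of differences in Proposition 3.1(iii) is at most $\rho_n$. This proves (a).

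For (b), write
$$c_j(L,I)=\mathbb P_j[Z(X-m_I)1_I]-\bar Z_{j,I}\,\mathbb P_j[(X-m_I)1_I].$$
By (7) and integration by parts, this differs from $c(L,I)$ by at most $C|I|\log^2n/\sqrt n$. Sum over $I\in\Pi$.

For (c), Hoeffding's covariance identity gives $s_j(I)=\int k_{j,I}\,d\mu$ and $t_j(I)=\int k_{j,I}\,dx$, where
$$k_{j,I}(x)=\frac1{\mathbb P_j(I)}\int_I\mathbb P_j\big(I\cap[0,x\wedge y)\big)\,\mathbb P_j\big(I\cap[x\vee y,1]\big)\,dy.$$
The same formula with Lebesgue measure gives $k_I$. On $\mathcal E_n$,
$$|k_{j,I}-k_I|\le Ck_I/\log n+C(\log^3n/n)1_I.$$
This follows by substitution when $|I|\ge\log^3n/n$, and from $k_{j,I}\le\mathbb P_j(I)1_I$ otherwise. Integrate and sum over the disjoint intervals. ∎

### B.2 Control of the noise

From now until the end of Appendix B, assume $L_0<\infty$.

**Lemma B.2.** *There is a Brownian motion $W_2$, independent of $D_1$ and all covariates, such that $N_2(\Pi_L)=n^{-1/2}W_2(t_2(\Pi_L))$ for all $L$.*

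*Proof.* Condition on $D_1$ and the covariates. Let $e_L$ be the vector of validation covariates, centered within the blocks of $\Pi_L$. These vectors are residuals from nested orthogonal projections, so $\langle e_L,e_{L'}\rangle=\min(|e_L|^2,|e_{L'}|^2)$. Since $N_2(\Pi_L)=\langle\xi,e_L\rangle/n$ and $|e_L|^2=nt_2(\Pi_L)$, the two Gaussian processes have the same covariance. Enlarge the probability space if needed. ∎

The training noise must be controlled over all families. Assign to each nondegenerate interval $I$ a half-open dyadic interval $Q(I)$ in its middle third, with $8|Q(I)|<|I|\le16|Q(I)|$. Disjoint intervals receive disjoint dyadic intervals, and
$$s(I)\ge|Q(I)|^2\mu(Q(I)).\tag{8}$$
Let $M_Q$ be the supremum of $|N_j(I)|$ over $j=1,2$ and all $I$ in the concentric dilate $33Q$. By (2), $M_Q$ is at most $C|Q|/n$ times the largest absolute partial sum of the errors in $33Q$. Doob's inequality yields
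$$\|M_Q\|_{L_q}\le C_q(|Q|^3/n)^{1/2}\qquad(|Q|\ge1/n,\ q<\infty).\tag{9}$$
Intervals with $|Q(I)|<1/n$ contribute at most $16\max|\xi|/n$ to $\sum_{I\in\Pi}|N_j(I)|$.

For fixed $\epsilon\in(0,1/6]$, define
$$\Xi_Q=M_Q\,1\{M_Q>\epsilon|Q|^2\mu(Q),\ |Q|\ge1/n\}.$$
By (8) and Lemma B.1(c), with high probability, for all $j$, $\Pi$ and $L\in\mathcal L$,
$$|c_j(L,\Pi)-c(L,\Pi)|\le2\epsilon\{s(\Pi)+|L-L_0|t(\Pi)\}+\sum_{I\in\Pi}\Xi_{Q(I)}+C\rho_n.\tag{10}$$

**Lemma B.3.** *The following hold for each fixed $\epsilon$.*

*(a) $\mathbb E\sum_{|Q|\le\eta}\Xi_Q\le C\sqrt{\eta/n}$ for $0<\eta\le1$.*

*(b) If $J<\infty$, then $\mathbb E\sum_Q\Xi_Q\le Cn^{-2/3}$ and*
$$\lim_{M\to\infty}\sup_n\,n^{2/3}\,\mathbb E\sum_{|Q|\ge Mn^{-1/3}}\Xi_Q=0.$$
*Moreover, every family whose members satisfy $s(I)\le\delta t(I)$ has total length $o(\delta^{1/3})$, uniformly as $\delta\downarrow0$.*

*(c) Under Assumption 4.2, $\max_Q\Xi_Q=O_P(\nu_n)$, and every measurable $E\subset[0,1]$ satisfies*
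$$\mathbb E\sum_{Q\subset E}\Xi_Q\le Cn^{-2/3}\int_E(|x-x_0|+h_n)^{-\gamma/3}dx.$$

*(d) For fixed $M$ there is $\zeta_n=O_P(1)$ such that, with high probability, every family of intervals no longer than $Mn^{-1/3}$, with total length $\theta$, satisfies $\sum_I|N_1(I)|\le\sqrt\theta\,\zeta_nn^{-2/3}+\rho_n$.*

*Proof.* By (9) with $q=1,2$,
$$\mathbb E\,\Xi_Q\le C\int_Q\min\Big\{\sqrt{|Q|/n},\ \frac1{n\mu(Q)}\Big\}\,dx.\tag{11}$$
The first entry of the minimum gives (a).

For (b), let $\lambda_*(x)=\inf_{Q\ni x}\mu(Q)/|Q|$. By Jensen's inequality, $\lambda_*^{-1/6}$ is at most the dyadic maximal function of $\lambda^{-1/6}$. Hence $\int\lambda_*^{-1/3}\le4J$. At each $x$, the minimum in (11) sums over $Q\ni x$ to at most $Cn^{-2/3}\lambda_*^{-1/3}$. Restricted to $|Q|\ge Mn^{-1/3}$, it sums to at most $Cn^{-2/3}\min\{\lambda_*^{-1/3},(M\lambda_*)^{-1}\}$. Dominated convergence proves the first two claims. If $s(I)\le\delta t(I)$, then (8) gives $\lambda_*\le C\delta$ on $Q(I)$. The last claim follows because $|\{\lambda_*\le C\delta\}|=o(\delta^{1/3})$.

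For (c), use $\mu(Q)\ge c|Q|(|x-x_0|+|Q|)^\gamma$ for $x\in Q$. The sum over $Q\ni x$ in (11) is then bounded both by $Cn^{-2/3}|x-x_0|^{-\gamma/3}$ and by $C\sqrt{h_n/n}\asymp n^{-2/3}h_n^{-\gamma/3}$. This gives the integral bound. For the maximum, write $w=|Q|/h_n$, which runs over a geometric progression of ratio two. For $K\ge1$, Markov's inequality and (9) give
$$\mathbb P\big(\max_Q\Xi_Q>K\nu_n\big)\le\frac CK\sum_w\int_{\mathbb R}\frac{w^{3q/2-1}\,dv}{\{1+w^3(|v|+w)^\gamma\}^{q-1}}.$$
For large $q$, the summand is $O(w^{3q/2-1-3/\gamma})$ when $w\le1$ and $O(w^{3q/2-(3+\gamma)(q-1)})$ when $w\ge1$. The sum is therefore bounded.

For (d), the Cauchy–Schwarz inequality bounds the contribution of the intervals with $|Q(I)|\ge1/n$ by
$$\sqrt\theta\,\Big(\sum_{1/n\le|Q|\le Mn^{-1/3}}M_Q^2/|Q|\Big)^{1/2}.$$
The expression in parentheses has expectation at most $CMn^{-4/3}$. ∎

### B.3 The sign of the derivative

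**Lemma B.4.** *Suppose (4) holds and $\sum_Q\Xi_Q=O_P(b_n)$ for every $\epsilon$, where $b_n\ge\rho_n$. Then, uniformly over $L=L_0-\delta\in\mathcal L$ with $\delta>0$,*
$$s(\Pi_L)+\delta t(\Pi_L)\le CA(\delta)+O_P(b_n),\qquad c_2(L,\Pi_L)\le-\tfrac12A(\delta)+O_P(b_n).$$

*Proof.* Let $R=\sum_Q\Xi_Q+C\rho_n$, and write $s,t$ for the values at $\Pi_L$. Since $c_1(L,\Pi_L)\le0$, inequality (10) gives $s\le2\delta t+2R$. By (3), $3\delta t-s\le A(3\delta)$. Hence $s+\delta t\le3A(3\delta)+8R$, which proves the first bound.

In (3) it suffices to consider families with $s(\Pi)\le\delta t(\Pi)$. These satisfy $s(\Pi)+\delta t(\Pi)\le A(3\delta)$. Use $c_1(L,\Pi_L)\le c_1(L,\Pi)$, apply (10) three times, and optimize over $\Pi$. This gives
$$c_2(L,\Pi_L)\le-A(\delta)+14\epsilon A(3\delta)+9R.$$
Choose $\epsilon$ small, using (4). ∎

**Lemma B.5.** *(a) For each $\eta>0$, with high probability $V'>0$ on $[L_0+\eta,L_+]$.*

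*(b) Under Assumption 4.2 with $\gamma\ge3$, or Assumption 4.3,*
$$\lim_{K\to\infty}\liminf_n\mathbb P\big(V'>0\text{ on }[L_0+Kr_n,L_+]\big)=1.$$

*Proof.* We first show that blocks cannot all be short. Fix $L\ge L_0$ and divide an interval $U$ into $m$ cells of length $h\ge n^{-1/2}$. Suppose
$$\{\mu(U)+(L-L_0)|U|\}\sqrt{nh}\le Cm.$$
We claim that, conditionally on any design in $\mathcal E_n$,
$$\mathbb P\{t(\Pi_L)\ge cmh^3\}\ge1-e^{-cm}.\tag{12}$$

On at least half the cells, the tilted signal increases by at most $C/\sqrt{nh}$. Such a cell contains $k\sim nh$ training observations. The partial sums of its centered tilted responses equal $\sqrt k$ times a sampled Brownian bridge, plus a drift of at least $-C\sqrt k$. With probability at least $c$, these partial sums are nonnegative at all indices between $k/3$ and $2k/3$. By (1), no block then ends at those indices, so the middle fifth of the cell lies in one block. These events are independent across cells. A binomial tail bound and superadditivity of $|I|^3$ prove (12).

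For (a), take $U=[0,1]$, $L=L_+$ and $m=\lceil n^{1/3}\log n\rceil$. By nestedness and Lemma B.1, with high probability $t_2:=t_2(\Pi_L)\ge n^{-3/4}$ for all $L\in\mathcal L$. For $L\ge L_0$, Lemmas B.1 and B.2 give
$$V'(L)\ge(L-L_0)t_2+n^{-1/2}W_2(t_2)-\rho_n.\tag{13}$$
Since $\sup_{0<t\le1}t^{-2/5}|W_2(t)|=O_P(1)$ and $t_2^{3/5}\ge n^{-9/20}$, the first term dominates when $L\ge L_0+\eta$.

For (b), take $|U|\asymp h_n$ with $\mu(U)\le Cr_nh_n$. Apply (12) with $L=L_0+ur_n$ and $m=\lceil u^{2/3}\rceil$, for all dyadic $u\in[K,2/r_n]$. The failure probabilities have a sum that tends to zero as $K\to\infty$. Outside these events, nestedness and Lemma B.1 give
$$\tau:=t_2(\Pi_L)/h_n^3\ge cu^{-4/3}\qquad\text{for all }u\in[K,1/r_n].$$
After Brownian scaling, (13) becomes
$$V'(L)/\nu_n\ge u\tau-\zeta(\tau^{2/5}+\tau)-\rho_n/\nu_n,$$
where $\zeta=O_P(1)$ does not depend on $u$ or $K$. We have $u\tau^{3/5}\ge cK^{1/5}$ and $\nu_nu\tau\ge ch_nn^{-2/3}\gg\rho_n$. The first term therefore dominates for large $K$. Part (a) covers $L\ge L_0+1$. ∎

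### B.4 Local limits of the blocks

We use Proposition 1 of Pitman and Uribe Bravo (2012). Almost surely, Brownian motion on a compact interval exceeds its GCM on an open set of full measure, and the GCM has different slopes on different components of that set. Hence the faces have full measure, and the line through each face touches the path only at the face's two endpoints. By the law of the iterated logarithm, no face reaches an end of the interval.

The Cameron–Martin theorem extends these statements to any $C^1$ drift. They also hold on $\mathbb R$ for drifts growing at least quadratically, because every supporting line then has a compact contact set. For $W(v)+v^2/2$ the faces are stationary, so the origin almost surely lies in one.

**Lemma B.6.** *Let $H_n,H:\mathbb R\to(-\infty,\infty]$, with $H_n(v)\ge cv^2-C$. Suppose that $\liminf H_n(v_n)\ge H(v)$ whenever $v_n\to v$, and that for each $v$ some such sequence has $H_n(v_n)\to H(v)$. Let an affine function $p\le H$ touch $H$ exactly at $a<b$. If affine functions $p_n\le H_n$ touch $H_n$ at points $a_n\le v_n\le b_n$, where $v_n\to v\in(a,b)$, then $a_n\to a$ and $b_n\to b$.*

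*Proof.* The assumptions give $\inf(H_n-p)\ge-o(1)$. Thus $p_n-p\ge-o(1)$ at $a_n$ and $b_n$, and hence at $v_n$. Also $p_n-p\le o(1)$ along sequences tending to $a$ and to $b$. Since $p_n-p$ is affine, its coefficients tend to zero. The quadratic lower bound keeps $a_n,b_n$ bounded, and each of their limit points is a contact point of $p$ and $H$. ∎

Given a center $x$ and a scale $h$, let $i_0$ be the number of training covariates not exceeding $x$. The ordered errors are IID and independent of the design. We can therefore realize their partial sums, measured from $i_0$, as $\sqrt{nh}\,W((i-i_0)/(nh))$, with $W$ independent of the design.

**Lemma B.7.** *Under this coupling, let $B$ be the block of $\Pi_L$ containing $x+hv$. In each case below, the endpoints of $(B-x)/h$ converge in probability to those of the indicated face.*

*(i) Let $x=x_n$ stay away from $0$ and $1$, let $\lambda_n>0$ be bounded, and let $h=(n\lambda_n^2)^{-1/3}\to0$. Suppose $L-L_0=o(\lambda_n)$, $|g_0(y)-g_0(x)|\ge c\lambda_n|y-x|$ for all $y$, and $\{g_0(x+hw)-g_0(x)\}/(\lambda_nh)\to w$ for every $w$. For $v=0$, the limit is the face of $W(w)+w^2/2$ containing zero.*

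*(ii) Under Assumption 4.2, let $x=x_0$, $h=h_n$ and $L=L_0+ur_n$. For almost every $v$, the limit is the member of $\mathcal P_u$ containing $v$.*

*(iii) Under Assumption 4.3, let $x=0$, $h=1$ and $L=L_0+ur_n$. The conclusion of (ii) holds for almost every $v\in\bigcup_kU_k$.*

*Proof.* Fix a sequence of designs in $\mathcal E_n$. Uniformly in $i$,
$$(X_{(i)}-x)/h=(1+o(1))(i-i_0)/(nh)+o(1).$$
It thus suffices to locate the faces of $R_L/\sqrt{nh}$ as a piecewise linear function of $w=(i-i_0)/(nh)$, set to $+\infty$ outside its domain. Subtracting an affine function does not change the faces.

In cases (i) and (ii), subtract the value at $i_0$ and the linear term corresponding to $g_0(x)+(L-L_0)x$. What remains is an interpolation of $W$ plus a drift. The derivative of the drift converges locally uniformly to $w$ in case (i), and to $\operatorname{sgn}(w)|w|^{\gamma+1}/(\gamma+1)+uw$ in case (ii). The assumed lower bounds on the increments of $g_0$ make the drift at least $cw^2-C$. Lemma B.6 applies to almost every path of $W$.

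In case (iii), with $v\in U_k$, subtract the linear term corresponding to the value of $g_0$ on $U_k$. Up to a constant, the contribution of $g_0$ is then nonnegative, vanishes over the indices in $U_k$, and tends to infinity outside $\overline U_k$. The remaining terms converge uniformly to $W(w)+uw^2/2$. Apply Lemma B.6 with this limit on $\overline U_k$ and $+\infty$ elsewhere. ∎

In case (i), the limits at two centers are independent if the distance between the centers is of larger order than both scales. Indeed, each limiting face can be approximated in probability by functions of its Brownian motion on a compact set. Given the design, these eventually involve disjoint sets of errors.

## Appendix C: Proofs of the Main Results

### C.1 Proof of Theorem 4.1

Fix $L_1<L_0$. The primitive of $f_0(x)+L_1x$ is not convex, so $c(L_1,I)<0$ for some interval $I$. Proposition 3.1(ii) and Lemma B.1(a,b) give, uniformly over $L\in[-L_+,L_1]$,
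$$V'(L)=c_1(L,\Pi_L)+o_P(1)\le c(L,I)+o_P(1)\le c(L_1,I)+o_P(1).$$
With high probability, $V$ is therefore strictly decreasing up to $L_1$. This suffices when $L_0=\infty$. Otherwise, combine it with Lemma B.5(a). ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

*Step 1: Localization.* By (3) and the last claim of Lemma B.3(b), $A(\delta)=o(\delta^2)$. Hence $n^{1/3}\delta_n\to\infty$.

Lemma B.4 applies with $b_n=n^{-2/3}$, and convexity gives $A(K\delta_n)\ge KA(\delta_n)$ for $K\ge1$. For large fixed $K$, it follows that $V'<0$ below $L_0-K\delta_n$ with probability as close to one as desired. By Lemma B.5(a), there is $\eta_n\downarrow0$ such that $V'>0$ above $L_0+\eta_n$ with high probability. It remains to study
$$\Lambda_n=[L_0-K\delta_n,\ L_0+\eta_n].$$

Lemma B.4 at the left endpoint and nestedness give, uniformly on $\Lambda_n$,
$$s(\Pi_L)=O_P(n^{-2/3}),\qquad t(\Pi_L)=O_P(n^{-2/3}/\delta_n)=o_P(n^{-1/3}).$$
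Lemma B.2 then gives $\sup_{\Lambda_n}|N_2(\Pi_L)|=o_P(n^{-2/3})$. By Lemma B.1,
$$\begin{aligned}V'(L)&=c(L,\Pi_L)+o_P(n^{-2/3})&&(L\le L_0),\\ V'(L)&\ge s(\Pi_L)-o_P(n^{-2/3})&&(L\ge L_0).\end{aligned}\tag{14}$$
All remainders in this proof are uniform in $L\in\Lambda_n$.

*Step 2: Short blocks.* Fix $M$ that is not an atom of $\lambda(X)^{-2/3}\ell$, where $X$ and $\ell$ are independent. Call an interval *short* if its length is at most $Mn^{-1/3}$, and *long* otherwise. Split $\Pi_L$ accordingly into $\Pi_L^{\rm s}$ and $\Pi_L^{\rm l}$. Then $|L-L_0|\,t(\Pi_L^{\rm s})=o(n^{-2/3})$.

Every block has $c_1(L,B)\le0$. By Lemmas B.1(c) and B.3(d), every subfamily $\Pi'\subset\Pi_L^{\rm s}$ of total length $\theta$ therefore satisfies
$$s(\Pi')+|c_1(L,\Pi')|\le C\sqrt\theta\,\zeta_nn^{-2/3}+o(n^{-2/3}).\tag{15}$$

Let $\phi_n(x,L)$ equal $n^{2/3}s(B)/|B|$ if the block $B$ containing $x$ is short, and zero otherwise. Since $J<\infty$, the function $g_0$ has a finite positive derivative at almost every $x$. At such a point Lemma B.7(i) applies with $\lambda_n=\lambda(x)$. It gives the same limiting face at both endpoints of $\Lambda_n$, and hence throughout $\Lambda_n$ by nestedness. Differentiability at $x$ gives $s(B)=(\lambda(x)+o_P(1))|B|^3/12$. Thus the supremum and infimum of $\phi_n(x,L)$ over $\Lambda_n$ both converge in distribution to
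$$\phi(x)=\tfrac1{12}\lambda(x)^{-1/3}\ell^2\,1\{\lambda(x)^{-2/3}\ell\le M\},$$
with independent limits at distinct points.

For any constant $K'$, bounded convergence of means and variances gives $\int(\phi_n\wedge K')\,dx\to\int\mathbb E(\phi\wedge K')\,dx$ in probability. Since $\int\phi_n\,dx=O_P(1)$, the blocks on which $\phi_n>K'$ have total length $O_P(1/K')$. By (15) they contribute $O_P(K'^{-1/2})+o(1)$ to the integral. Letting $K'\to\infty$ yields
$$n^{2/3}s(\Pi_L^{\rm s})=\kappa_M+o_P(1),\qquad\kappa_M:=\int\mathbb E\phi\,dx\uparrow\kappa J\quad(M\to\infty).\tag{16}$$

*Step 3: Long blocks.* Let $L=L_0-\delta$ with $0\le\delta\le K\delta_n$. By (3), $c(L,\Pi_L^{\rm l})\ge-A(\delta)$.

For the reverse inequality, choose a family $\Pi^*$ of long intervals, each with $s(I)\le\delta t(I)$, such that $c(L,\Pi^*)\le-A(\delta)+o(n^{-2/3})$. This is possible because short intervals contribute at most $\delta M^2n^{-2/3}$ to (3). By Lemma B.3(b), $\Pi^*$ has total length $o(1)$. The family $\Pi'$ of short blocks meeting $\Pi^*$ has at most three times that length.

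In $\Pi_L$, replace $\Pi_L^{\rm l}\cup\Pi'$ by $\Pi^*$. The result is again a family, so Proposition 3.1(ii) and (15) give
$$c_1(L,\Pi_L^{\rm l})\le c_1(L,\Pi^*)+o_P(n^{-2/3}).$$
Both $\Pi_L^{\rm l}$ and $\Pi^*$ consist of long intervals. Both have $s+\delta t=O_P(n^{-2/3})$, with a bound independent of $M$. Applying (10) to them gives
$$c(L,\Pi_L^{\rm l})\le-A(\delta)+\epsilon\,O_P(n^{-2/3})+2\sum_{|Q|\ge Mn^{-1/3}/16}\Xi_Q+o_P(n^{-2/3}).$$
By Lemma B.3(b), the two middle terms are an arbitrarily small multiple of $n^{-2/3}$ in probability if we take $\epsilon$ small and then $M$ large.

*Step 4: Conclusion.* Combining the preceding steps,
$$V'(L_0-\delta)=A(\delta_n)-A(\delta)+o_P(n^{-2/3}),\qquad0\le\delta\le K\delta_n.$$
By (14) and (16), also $V'>0$ on $[L_0,L_0+\eta_n]$ with high probability. For $\theta\in(0,1)$, convexity gives
$$A((1-\theta)\delta_n)\le(1-\theta)A(\delta_n),\qquad A((1+\theta)\delta_n)\ge(1+\theta)A(\delta_n).$$
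Every local minimizer thus satisfies $|(L_0-\widehat L)/\delta_n-1|\le\theta$ with high probability. This proves Theorem 4.2.

Under Assumption 4.2 with $\gamma<3$, the integral $J$ is finite, and (6) gives Corollary 4.3. Its last statement is the case $\gamma=2$, $\beta=f_0'''(x_0)/2$. ∎

### C.3 Proof of Theorem 4.4

Here $h_n\asymp n^{-1/9}$ and $A(\delta)\sim4\delta^2/(3\beta)$. Set $b_n=n^{-2/3}\log n$. By Lemmas B.3(c), B.4 and B.5(b), we may restrict attention to $|L-L_0|\le K\sqrt{b_n}$. On this range $s(\Pi_L)=O_P(b_n)$ and $t(\Pi_L)=O_P(\sqrt{b_n})$. Lemma B.2 gives $N_2(\Pi_L)=o_P(b_n)$ uniformly, so (14) holds with remainder $o_P(b_n)$.

Call a block *inner* if it meets $E=\{|x-x_0|\le h_n\log n\}$, and *outer* otherwise. By (5), all blocks have length $O_P(h_n\log^{1/6}n)$. With high probability the inner blocks thus lie in the concentric double of $E$. By Lemma B.3(c), the variables $\Xi_Q$ in that set sum to $O_P(n^{-2/3}\log\log n)=o_P(b_n)$.

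For $L=L_0-\delta$ with $\delta\ge0$, the intervals relevant to (3) lie in $E$. Replace the inner blocks by a nearly optimal family, as in Step 3 above, and apply (10) with arbitrarily small $\epsilon$. This gives
$$c(L,\Pi_L^{\rm in})=-A(\delta)+o_P(b_n).$$

On outer blocks, (5) gives $|L-L_0|t(B)=o(s(B))$ uniformly. Let
$$\omega(dx)=\beta^{-1/3}|x-x_0|^{-1}1_{[0,1]\setminus E}(x)\,dx,$$
whose total mass is asymptotic to $\frac29\beta^{-1/3}\log n$. Define $\phi_n=n^{2/3}s(B)/\omega(B)$ on each outer block and $\phi_n=0$ elsewhere.

If $x_n\to x_0$ and $|x_n-x_0|\ge2h_n\log n$, then Lemma B.7(i) applies with $\lambda_n=\beta|x_n-x_0|^3$, and its scale is $o(|x_n-x_0|)$. It gives $\phi_n(x_n)\to\ell^2/12$ in distribution, uniformly in $L$ as in Step 2. The normalized measure $\omega$ concentrates on such points. Two independent draws from it are, in probability, much farther apart than their scales. Therefore the $\omega$-average of $\phi_n\wedge K'$ converges in probability to $\mathbb E(\ell^2/12\wedge K')$.

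To remove the truncation, put $d_Q=\sup_Q|x-x_0|$. By (9) with $q=2,4$,
$$\mathbb E\,\Xi_Q^2\le C\min\{|Q|^3/n,\ n^{-2}d_Q^{-6}\}.$$
For $Q$ disjoint from $E$ we have $\omega(Q)\ge c|Q|/d_Q$. Summing over scales at each point gives
$$\mathbb E\sum_{Q\cap E=\emptyset}\frac{\Xi_Q^2}{\omega(Q)}\le Cn^{-4/3}\int_{[0,1]\setminus E}\frac{dx}{|x-x_0|}\le Cn^{-4/3}\log n.$$
The blocks with $\phi_n>K'$ have $\omega$-mass $O_P(\log n/K')$. By (10), $c_1(L,B)\le0$ and the Cauchy–Schwarz inequality, their total $s$ is $O_P(K'^{-1/2}b_n)+O(\rho_n)$. Consequently,
$$s(\Pi_L^{\rm out})=\tfrac29\kappa\beta^{-1/3}b_n+o_P(b_n).$$

It follows that, on the range considered, $V'>0$ above $L_0$ with high probability, and for $\delta\ge0$,
$$V'(L_0-\delta)=\frac29\kappa\beta^{-1/3}b_n-\frac{4\delta^2}{3\beta}+o_P(b_n).$$
The leading terms cancel at $\delta^2=\kappa\beta^{2/3}b_n/6$. ∎

### C.4 Proof of Theorem 4.5

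*Tightness.* Lemma B.3(a) or (c) gives $\sum_Q\Xi_Q=O_P(\nu_n)$; this is where $\gamma>3$ is needed. Lemmas B.4 and B.5(b) show that, with limiting probability tending to one as $K\to\infty$, $V$ decreases below $L_0-Kr_n$ and increases above $L_0+Kr_n$.

*Convergence of the block sums.* For $L=L_0+ur_n$, put $S_n(u)=s(\Pi_L)/\nu_n$ and $T_n(u)=t(\Pi_L)/h_n^3$. We claim that under the coupling of Lemma B.7, for each fixed $u$,
$$(S_n(u),T_n(u))\ \xrightarrow{P}\ (S(u),T(u)).\tag{17}$$

Under Assumption 4.2, choose $M$ such that Lemma B.7(ii) holds at $v=\pm M$. After rescaling, the union of the blocks meeting $x_0+h_n[-M,M]$ converges to a bounded interval. On this interval, $h_n^{-2}\sum_Bk_B(x_0+h_nv)$ is uniformly bounded in probability. It converges in probability to $\sum_{B\in\mathcal P_u}k_B(v)$ for almost every $v$. Also, $\lambda(x_0+h_nv)/r_n\to|v|^\gamma$ locally uniformly. The contributions of these blocks therefore converge to the corresponding parts of $S(u)$ and $T(u)$.

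For large $M$, the remaining blocks satisfy $s(B)\ge4(1+|u|)r_nt(B)$ by (5). Use $c_1(L,B)\le0$, inequality (10) with $\epsilon=1/10$, and Lemma B.3(c). Their contributions to $S_n(u)$ and $T_n(u)$ are then $O_P(M^{1-\gamma/3})+o_P(1)$. Letting $M\to\infty$ proves that $S(u)$ and $T(u)$ are finite and that (17) holds.

Under Assumption 4.3, fix $\eta>0$. Blocks of length at most $\eta$ contribute at most $\eta^2$ to $T_n(u)$. By (10) and Lemma B.3(a), they contribute $O_P(\sqrt\eta)+o_P(1)$ to $S_n(u)$. The same bound with $\eta=1$ gives $s(\Pi_L)=O_P(n^{-1/2})$.

A block longer than $\eta$ has only finitely many possible values of $Q(B)$. By (8), with high probability each value that occurs has $\mu(Q(B))=0$, so its interior lies in some $U_k$. Apply Lemma B.7(iii) at one point in each such dyadic interval. The limiting faces do not reach the ends of the $U_k$. With high probability, all blocks longer than $\eta$ therefore lie inside the sets $U_k$ and have $s(B)=0$. Bounded convergence of $\sum_Bk_B$ on $\bigcup_kU_k$, followed by $\eta\downarrow0$, proves (17).

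*Convergence of the minimizers.* The functions $S_n$ and $T_n$ are non-increasing, so they are bounded in probability on compact sets. By Lemmas B.1 and B.2 and Brownian scaling,
$$V'(L_0+ur_n)/\nu_n=S_n(u)+uT_n(u)+\widetilde W(T_n(u))+o_P(1)$$
uniformly on compact sets. Integrating and using $nr_n\nu_n=1$, we find that $n\{V(L_0+ur_n)-V(L_0)\}$ converges weakly to $\mathbb V$, uniformly on compact sets. The monotonicity established under tightness passes to the limit, so $\mathbb V$ attains its minimum almost surely.

Lemma 2.6 of Kim and Pollard (1990) states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer. Given $W$, it applies to $-\mathbb V$, because for $u<u'$,
$$\operatorname{Var}\{\mathbb V(u')-\mathbb V(u)\mid W\}=\int_u^{u'}\!\!\int_u^{u'}\min\{T(v),T(v')\}\,dv\,dv'>0.$$
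The argmin continuous mapping theorem gives the stated convergence.

*Absence of atoms.* Fix $u$. By Lemma B.6, the member of $\mathcal P_{u'}$ containing almost any given point converges as $u'\to u$. Adding a convex function preserves contact points with the GCM, so these faces are nested in $u'$. Dominated convergence shows that $S$ and $T$ are almost surely continuous at $u$. Thus $\mathbb V'(u)$ exists. Given $W$, it is Gaussian with variance $T(u)>0$, so it is nonzero almost surely. Hence $u$ is almost surely not the minimizer. ∎

### C.5 Proofs of Proposition 4.6 and Theorem 4.7

The $L_2[0,1]$ projection of $g_0(x)-\delta x$ onto the non-decreasing functions is the derivative of $\mathrm{GCM}(G_\delta)$. Differentiating the squared distance to this closed convex cone and integrating by parts gives
$$\frac d{d\delta}\operatorname{dist}^2\{f_0,\mathcal F(L_0-\delta)\}=2A(\delta).$$
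For $c\le1$, let $f_n$ be the projection of $f_0$ onto $\mathcal F(L_0-cr_n)$. It is bounded, and $\|f_n-f_0\|_2^2\le2cr_nA(r_n)\le Cc/n$, with $C$ independent of $c$. The Kullback–Leibler divergence between the two laws is $n\|f_n-f_0\|_2^2\le Cc$. Pinsker's inequality proves Proposition 4.6.

Coverage in Theorem 4.7 is immediate if $L_0>L_+$. Otherwise, $c_2(L_0,I_{L_0})\ge N_2(I_{L_0})$. Given $D_1$ and the covariates, the right side is $N(0,t_2(I_{L_0})/n)$. Thus $L_0$ belongs to the set defining $\underline L$ with probability at least $1-\alpha$.

For the rate, let $A_1(\delta)=\sup_I\{\delta t(I)-s(I)\}$. Then $A_1\asymp A$ on $(0,\infty)$. To see this for small $\delta$, take $I=U_1$, or an interval of length $c\delta^{1/\gamma}$ centered at $x_0$. For the remaining $\delta$, use convexity.

The proof of Lemma B.4 uses only (3), (4), (10) and the minimizing property of $\Pi_L$. It therefore applies to single intervals, with $I_L$, $A_1$ and $\max_Q\Xi_Q$ in place of $\Pi_L$, $A$ and $\sum_Q\Xi_Q$. This maximum is $O_P(\nu_n)$ by Lemma B.3(a) or (c). Uniformly over $L=L_0-\delta\in\mathcal L$ with $\delta>0$,
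$$c_2(L,I_L)\le-\tfrac12A_1(\delta)+O_P(\nu_n),\qquad\delta t_2(I_L)\le CA_1(\delta)+O_P(\nu_n).$$
For $\delta\ge r_n$ and any $\theta>0$,
$$z_\alpha\sqrt{t_2(I_L)/n}\le\theta\delta t_2(I_L)+\frac{z_\alpha^2}{4\theta n\delta}\le C\theta A_1(\delta)+O_P(\nu_n).$$
Choosing $\theta$ small gives
$$c_2(L,I_L)+z_\alpha\sqrt{t_2(I_L)/n}\le-\tfrac14A_1(\delta)+O_P(\nu_n).$$
For $\delta\ge Kr_n$ we have $A_1(\delta)\ge cK\nu_n$. With limiting probability tending to one as $K\to\infty$, no $L\le L_0-Kr_n$ belongs to the set defining $\underline L$. ∎
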